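\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}
\usepackage[most]{tcolorbox}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{nb}[theorem]{Note}
\newtheorem{algo}[theorem]{Algorithm}
\tcolorboxenvironment{theorem}{breakable,colback=yellow!12,colframe=yellow!60!orange}
\tcolorboxenvironment{lemma}{breakable,colback=yellow!12,colframe=yellow!60!orange}
\tcolorboxenvironment{definition}{breakable,colback=blue!7,colframe=blue!50}
\tcolorboxenvironment{nb}{breakable,colback=gray!10,colframe=gray}
\tcolorboxenvironment{algo}{breakable,colback=orange!8,colframe=orange}

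\DeclareMathOperator{\TopK}{TopK}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\LS}{\mathcal{L}_{\mathrm{SAE}}}
\newcommand{\LP}{\mathcal{L}_{\mathrm{PA}}}
\newcommand{\opt}{\mathrm{opt}}

\title{How Much Accuracy Do Sparse Autoencoders Sacrifice?\\
A Sparsity Threshold for Matching Optimal Local PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse autoencoders (SAEs) are piecewise affine splines of a restricted kind, and have been described as giving up accuracy relative to the optimal piecewise affine autoencoder, which combines clustering with local principal component analysis (PCA). The size of this sacrifice has remained unknown. In this work, we bound it for every bounded data distribution, and find a threshold in the sparsity. Suppose that the optimal autoencoder has $k$ regions and rank $r$. A TopK SAE with $d$ latents, of which $K\geq(1+\delta)(r+1)+1$ are active, matches its loss up to a fraction $2(d/K)^{-c\delta^3/\log k}$ of the variance. The exponent of this power law depends on neither the rank nor the ambient dimension, and no separation, incoherence, or noise assumptions are made. With $K=r+2$ the gap is $O(\log k/\log(d/K))$, and here logarithmic decay is unavoidable: there are data lying exactly on at most $r$ subspaces of dimension $r$ on which every TopK SAE with $K\leq r+cr^{1/3}$ needs width $\exp(cr^{1/3})$ to reach relative error $r^{-10}$. Along the way, we show that every low-rank spline on a power diagram is a limit of TopK SAEs of a fixed polynomial width.
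\end{abstract}

\section{Introduction}

To interpret a neural network, one must first decide how to break its activations into parts. The most popular tool for this is the \textit{sparse autoencoder} (SAE), which writes each activation using a few atoms of one global dictionary \citep{bricken,gao}. An older alternative is to split the activation space into regions and fit a low-dimensional flat in each \citep{kambhatla,canas}. This alternative has recently returned: \citet{shafran} found that mixtures of low-rank Gaussians often outperform SAEs at localisation and steering in LLMs, and \citet{bhalla} found that trained SAEs fragment multi-dimensional concepts. Is there something that local linear models can represent and SAEs cannot?

\citet{budd} placed both approaches within the \textit{spline theory of deep learning} \citep{balestriero}. They showed that the regions of a TopK SAE form a $K^\text{th}$-order power diagram, and that the best unrestricted piecewise affine autoencoder is a clustering followed by local PCA. They concluded that SAEs trade accuracy for interpretability, and left open what can be achieved when decoding vectors are shared between regions. There are two reasons to expect this trade to be expensive. First, the optimal regions are bounded by quadrics, whereas the regions of an SAE are convex. Second, an SAE must use the same affine functions to choose a region and to compute the coordinates within it.

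Existing theory does not settle the matter. Approximation rates for winner-take-all codes \citep{dasguptatosh}, like those for random projection trees \citep{dasguptafreund}, come from tiling the data with small cells, and so need a width exponential in the ambient or intrinsic dimension. The subspace recovery theorem of \citet{bhalla} assumes an incoherent dictionary, and replaces the encoder by an idealised sparse solver. On the negative side, \citet{hindupur} describe how each activation function restricts the concepts that a latent can detect, and \citet{oneill} show that a one-layer encoder cannot recover all sparse codes of a given dictionary. Neither excludes a much wider SAE, with another dictionary, having negligible loss.

We give what are, to our knowledge, the first distribution-free bounds on the gap whose rates depend on neither the rank nor the ambient dimension. Specifically, we:
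\begin{enumerate}[I.]
\item \textit{Compare}, proving that a TopK SAE whose sparsity exceeds the rank by any fixed fraction approaches the optimal piecewise affine loss at a power-law rate in the width. (Section~\ref{sec:upper}, proof in Appendix~\ref{app:upper})
\item \textit{Separate}, proving that without this surplus the worst-case gap decays only as a power of $1/\log d$, however the decoding vectors are shared. (Section~\ref{sec:lower}, proof in Appendix~\ref{app:lower})
\item \textit{Construct}, removing each of the two obstacles above. A \textit{collar} construction separates the choice of region from the coordinates, at the cost of one active latent. A \textit{shrink-and-cap} algorithm replaces the optimal regions by convex ones. (Section~\ref{sec:construct}, proofs in Appendix~\ref{app:construct})
\end{enumerate}

\section{The accuracy gap between SAEs and local PCA}\label{sec:gap}

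\subsection{A primer on the two autoencoders}

Let $x\sim\cD$, where $\cD$ is a probability distribution on $\RR^n$ with bounded support. It may be a finite training set or a continuous population. We write $\sigma^2:=\EE\|x-\EE x\|^2$. Norms are Euclidean norms of vectors and operator norms of matrices, logarithms are natural, and $P_U$ is the orthogonal projection onto a subspace $U$.

A \textit{TopK SAE} \citep{makhzani,gao} of \textit{width} $d$ and \textit{sparsity} $K\leq d$ computes
\[
\hat x(x):=W_\text{dec}\TopK(W_\text{enc}x+b_\text{enc})+b_\text{dec},
\]
where $W_\text{enc}\in\RR^{d\times n}$, $W_\text{dec}\in\RR^{n\times d}$, and the biases are unconstrained. At each $x$, the $d$ latents are \textit{ranked} by their pre-activations, with ties broken by index. The map $\TopK$ keeps the $K$ best-ranked entries, whose indices form the \textit{active set} $S(x)$, and zeroes the rest. The columns of $W_\text{dec}$ are the \textit{atoms}. Note that the set of $x$ at which one given latent outranks another is convex.

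\begin{definition}[Optimal losses]
Let $\LS(d,K)$ be the infimum of $\EE\|x-\hat x(x)\|^2$ over TopK SAEs of width $d$ and sparsity $K$.

Let $\LP(k,r)$ be the infimum of $\EE\|x-G(x)\|^2$ over all measurable partitions of $\RR^n$ into $k$ regions, and all maps $G$ that are affine with rank at most $r$ on each region.
\end{definition}

The second quantity is the loss of the optimal ``clustering plus local PCA'' autoencoder of \citet{budd}, with all ranks at most $r$. It is also known as the $k$-flats or projective clustering cost. An SAE is one such $G$, so
\begin{equation}\label{eq:easy}
\LP\left(\tbinom dK,K\right)\leq\LS(d,K).
\end{equation}

\subsection{A small surplus of active latents gives a power law}\label{sec:upper}

Our main result is an inequality in the opposite direction to \eqref{eq:easy}.

\begin{theorem}\label{thm:upper}
Let $\cD$ be any distribution with bounded support, in any dimension. Let $k\geq2$, $r\geq 0$, and $d>K$.
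\begin{enumerate}[(a)]
\item If $K\geq(1+\delta)(r+1)+1$ for some $\delta\in(0,1]$, then
\[
\LS(d,K)\leq\LP(k,r)+2\sigma^2\left(\frac dK\right)^{-\delta^3/(2100\log k)}.
\]
\item If $K\geq r+2$, then
\[
\LS(d,K)\leq\LP(k,r)+20\sigma^2\,\frac{\log k}{\log(d/K)}.
\]
\end{enumerate}
\end{theorem}

In other words, a gap of $\varepsilon\sigma^2$ is reached in case (a) at width
\[
d=K\cdot k^{O(\delta^{-3}\log(2/\varepsilon))},
\]
and in case (b) at width $K\cdot k^{O(1/\varepsilon)}$. With $K=O(r)$, both are \textit{linear} in the rank. Tiling the optimal flats with small cells would instead need $(1/\varepsilon)^{\Omega(r)}$ cells. The data need not lie near the flats, and the flats may intersect or meet at arbitrarily small angles. The factor in front of $\LP$ is exactly $1$.

\subsection{Without the surplus, the gap closes only logarithmically}\label{sec:lower}

One might suspect that the difference between (a) and (b) is an artefact of our construction. After all, an SAE has up to $\binom dK$ regions, and could share its atoms between them in ways that we have not exploited. The next theorem shows that the difference is real.

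\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For every sufficiently large $r$, there is a distribution with bounded support and $\sigma^2>0$, lying on a union of $k\leq r$ subspaces of dimension $r$ in $\RR^n$, $n\leq2r$, such that $\LP(k,r)=0$ but
\[
\LS(d,K)\geq c\,r^{-9}\sigma^2\qquad\text{whenever}\qquad K\leq r+cr^{1/3}\quad\text{and}\quad d\leq\exp(cr^{1/3}).
\]
\end{theorem}

The idea of the proof is as follows. If an SAE is accurate on one of the subspaces, then its active atoms must nearly span that subspace. When $K$ is close to $r$ there are few atoms to spare, so the \textit{few best-ranked} atoms already narrow down which subspace the input came from. But these atoms are determined by a partition into relatively few convex cells, and we show that no such partition can tell the subspaces apart.

\begin{nb}
Together, the two theorems locate a threshold at $K/r=1$. On the data of Theorem~\ref{thm:lower}, a loss of $r^{-10}\sigma^2$ is reached at width $\exp(O(\log^2r))$ if $K=\lceil1.01r\rceil$, but needs width $\exp(\Omega(r^{1/3}))$ if $K=r+2$.

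Taking $d=\lfloor\exp(cr^{1/3})\rfloor$, the gap in Theorem~\ref{thm:upper}(b) can be as large as $\Omega((\log d)^{-27})\sigma^2$, with only $k=O(\log^3d)$ regions. Taking also $\delta$ of order $r^{-2/3}$ shows that the $\delta^3$ in Theorem~\ref{thm:upper}(a) cannot be replaced by any constant multiple of $\delta^a$ with $a<1/2$.
\end{nb}

\begin{nb}
The obstruction lies in how the active set is selected. The same data have exact $r$-sparse codes in a dictionary of $kr\leq r^2$ atoms. Moreover, the proof uses only that $\hat x-b_\text{dec}$ lies in the span of the active atoms. It therefore applies even if the active coefficients are recomputed by an arbitrary function of $x$.
\end{nb}

\section{Building an SAE from a piecewise affine autoencoder}\label{sec:construct}

\subsection{Splines on power diagrams are limits of TopK SAEs}

A power diagram assigns $x$ to the largest of finitely many affine functions \citep{aurenhammer}. It will be convenient to nest such diagrams.

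\begin{definition}[Power trees]
A \textit{power tree} is a finite rooted tree, with all leaves at the same depth, in which each non-root node carries an affine \textit{score}. An input $x$ starts at the root and repeatedly moves to the child whose score at $x$ is largest, with ties going to the earliest child in a fixed order. A power tree of depth one is a power diagram. A \textit{rank-$R$ spline} on the tree is a map that is affine, with rank at most $R$, on the inputs reaching each leaf.
\end{definition}

\begin{theorem}\label{thm:collar}
Let $G$ be a rank-$R$ spline on a power tree with $M$ leaves, and let $\cD$ have bounded support. For every $\varepsilon>0$ there is a TopK SAE with sparsity $K=R+1$ and width $KM^2$ such that $\EE\|\hat x(x)-G(x)\|^2\leq\varepsilon$.
\end{theorem}

The width here does not depend on $\varepsilon$. For example, $k$-means followed by rank-$r$ PCA in each cell is the baseline that outperformed SAEs in the experiment of \citet{budd}. On any data, its loss is at least $\LS((r+1)k^2,r+1)$.

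\begin{nb}
A natural first attempt is to give each cell a \textit{stack} of $K$ latents. Their pre-activations are the cell's score plus $\kappa$ times a local coordinate, with $\kappa$ small. Their atoms have size $1/\kappa$ and sum to zero, so that the score cancels. However, within distance about $\kappa$ of a wall the active set mixes two stacks, and the cancellation fails. For continuous data, this typically gives a squared error of order $\kappa^{-2}$ with probability of order $\kappa$.

We therefore line each wall, on both sides, with a \textit{collar}: a second stack with the same atoms, ranked in the opposite order. As $x$ approaches the wall, each latent that leaves the active set is replaced by one with the same atom. The two collars can then be exchanged almost instantaneously.
\end{nb}

\subsection{Convex regions via the shrink-and-cap algorithm}

It remains to replace the optimal regions by the leaves of a power tree. The following result does this using only the optimal flats, and holds for each input separately. It may also be read as a statement about nearest subspace search by linear decision trees.

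\begin{theorem}\label{thm:tree}
Let $V_1,\dots,V_k\subseteq\RR^n$, $k\geq2$, be linear subspaces of dimension at most $q$, where $q\geq1$. Let $\delta\in(0,1]$, and let $R\geq(1+\delta)q$ and $T\geq0$ be integers. Algorithm~\ref{alg} gives a random power tree of depth $T$, with at most $k^{43/\delta}$ children per node and a subspace of dimension at most $R$ at each leaf. For every $x\in\RR^n$, the subspace $U(x)$ at the leaf reached by $x$ satisfies
\[
\EE\dist(x,U(x))^2\leq\min_j\dist(x,V_j)^2+e^{-\delta^2T/24}\|x\|^2.
\]
\end{theorem}

Each split uses the fact that a maximum of Gaussian linear functions approximates a Euclidean norm, an idea familiar from semidefinite rounding and locality-sensitive hashing \citep{karger,andoni}.

\begin{lemma}\label{lem:gauss}
Let $A_1,\dots,A_k\in\RR^{n\times n}$ and $k,N\geq2$. Draw independent $g_{j,a}\sim\mathcal N(0,I)$ for $j\leq k$ and $a\leq N$. For a fixed $x$, let $J$ be the index $j$ of a largest one of the $2kN$ numbers $\pm g_{j,a}^TA_jx$. Then
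\[
\EE\|A_Jx\|^2\geq\left(1-\frac{5\log k}{\log N}\right)\max_j\|A_jx\|^2.
\]
\end{lemma}

A single split gives Theorem~\ref{thm:upper}(b). To do better, we keep a quadratic form $B$, \textit{shrink} it along the selected subspace, and split again in the new geometry. This drives $x^TBx$ down to the optimal error at a geometric rate, but it touches $q$ new directions in each round. To control the rank, we rescale $B$ and \textit{cap} its eigenvalues at $1$. A determinant argument shows that the rescaling undoes at most a $1-\Omega(\delta)$ fraction of the progress. Finally, the parts removed by the cap are saved in a matrix $F$, and this is what keeps the factor in front of the optimal error equal to $1$. The shrinking is inspired by rescaling methods for linear programming \citep{dunagan}, and the capping by online PCA \citep{warmuth} and Frequent Directions \citep{liberty}.

\begin{algo}[Shrink-and-cap]\label{alg}
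Given $V_1,\dots,V_k,q,\delta,R,T$, set
\[
\eta:=\tfrac\delta4,\quad R_0:=(1+\tfrac\delta2)q,\quad\lambda:=1-\eta(1-\tfrac\delta8),\quad N:=\lceil k^{40/\delta}\rceil,\quad\varepsilon:=e^{-\delta^2T/24}.
\]
Each node has a state $(B,F,w,z)$, consisting of two symmetric matrices and two scalars. The root has state $(I,0,\varepsilon,\varepsilon)$. At each node of depth less than $T$:
\begin{enumerate}
\item \textbf{Split.} Let $\Pi_j$ be the orthogonal projection onto $B^{1/2}V_j$, and let $A_j:=\Pi_jB^{1/2}$. Using fresh Gaussian vectors, create $2kN$ children with scores $\pm g_{j,a}^TA_jx$ and labels $j$. Perform steps 2--4 for each child.
\item \textbf{Shrink.} If the child has label $j$, set $B^-:=B-\eta A_j^TA_j$.
\item \textbf{Cap.} Let $\nu(s)$ be the number of eigenvalues of $B^-$ strictly below $s$. Let $\beta$ be the smallest number in $[\frac12,1]$ such that
\begin{equation}\label{eq:beta}
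\int_\beta^1(\nu(s)-R_0)\,\frac{ds}{s}\geq0.
\end{equation}
Set $B^+:=\min(B^-/\beta,I)$ and $L:=(B^--\beta I)_+$, where the minimum and the positive part act on eigenvalues.
\item \textbf{Save.} With $\tilde w:=\min\{w/\lambda,\,w+1-z\}$, give the child the state
\[
(B^+,\ F+\tilde wL,\ \beta\tilde w,\ z+\tilde w-w).
\]
\end{enumerate}
At each leaf, draw a random subspace $U$ of dimension at most $R$ with $\EE[I-P_U]=F+wB$. (We show in Appendix~\ref{app:tree} that this is possible.)
\end{algo}

\section{Conclusions and limitations}

In this work, we have measured the accuracy that TopK SAEs give up relative to optimal local PCA. With any constant-factor surplus of active latents, the gap obeys a power law in the width on all bounded data, with an exponent independent of rank and dimension. Without the surplus, the worst-case gap decays as a power of $1/\log d$. The SAEs that we build are clusterings in disguise, with every atom tied to one cell. A low loss at a given sparsity is therefore not, by itself, evidence that an SAE has found features shared across the data.

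These results concern what SAEs can represent, and have several limitations. The constants are large, and we have run no experiments. The collar construction uses large weights that cancel, so weight decay or tied weights may exclude it, and we do not claim that training finds it. We do not know whether the $\log k$ in the exponent of Theorem~\ref{thm:upper}(a) is needed. The correct power of $\delta$ there lies between $1/2$ and $3$, and the correct power of $1/\log d$ in (b) lies between $1$ and $27$. Finally, our constructions rely on competition between latents, and do not cover ReLU or JumpReLU SAEs.

\begin{thebibliography}{99}\small

\bibitem[Andoni et al.(2015)]{andoni}
A.~Andoni, P.~Indyk, T.~Laarhoven, I.~Razenshteyn, and L.~Schmidt. Practical and optimal LSH for angular distance. \emph{NeurIPS}, 2015.

\bibitem[Aurenhammer(1987)]{aurenhammer}
F.~Aurenhammer. Power diagrams: properties, algorithms and applications. \emph{SIAM J. Comput.}, 16, 1987.

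\bibitem[Balestriero and Baraniuk(2018)]{balestriero}
R.~Balestriero and R.~Baraniuk. A spline theory of deep learning. \emph{ICML}, 2018.

\bibitem[Bhalla et al.(2026)]{bhalla}
U.~Bhalla, T.~Fel, C.~Rager, et al. Do sparse autoencoders capture concept manifolds? arXiv:2604.28119, 2026.

\bibitem[Bricken et al.(2023)]{bricken}
T.~Bricken et al. Towards monosemanticity: decomposing language models with dictionary learning. \emph{Transformer Circuits Thread}, 2023.

\bibitem[Budd et al.(2025)]{budd}
J.~Budd, J.~Ideami, B.~Macdowall Rynne, K.~Duggar, and R.~Balestriero. SplInterp: improving our understanding and training of sparse autoencoders. arXiv:2505.11836, 2025.

\bibitem[Canas et al.(2012)]{canas}
G.~Canas, T.~Poggio, and L.~Rosasco. Learning manifolds with K-means and K-flats. \emph{NeurIPS}, 2012.

\bibitem[Carlen and Cordero-Erausquin(2009)]{carlen}
E.~Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19, 2009.

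\bibitem[Clarkson and Shor(1989)]{clarkson}
K.~Clarkson and P.~Shor. Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.}, 4, 1989.

\bibitem[Dasgupta and Freund(2008)]{dasguptafreund}
S.~Dasgupta and Y.~Freund. Random projection trees and low dimensional manifolds. \emph{STOC}, 2008.

\bibitem[Dasgupta and Tosh(2020)]{dasguptatosh}
S.~Dasgupta and C.~Tosh. Expressivity of expand-and-sparsify representations. arXiv:2006.03741, 2020.

\bibitem[Davidson and Szarek(2001)]{davidson}
K.~Davidson and S.~Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

\bibitem[Dunagan and Vempala(2008)]{dunagan}
J.~Dunagan and S.~Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. \emph{Math. Program.}, 114, 2008.

\bibitem[Gao et al.(2025)]{gao}
L.~Gao et al. Scaling and evaluating sparse autoencoders. \emph{ICLR}, 2025.

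\bibitem[Hindupur et al.(2025)]{hindupur}
S.~S.~R.~Hindupur, E.~S.~Lubana, T.~Fel, and D.~Ba. Projecting assumptions: the duality between sparse autoencoders and concept geometry. arXiv:2503.01822, 2025.

\bibitem[Kambhatla and Leen(1997)]{kambhatla}
N.~Kambhatla and T.~Leen. Dimension reduction by local principal component analysis. \emph{Neural Comput.}, 9, 1997.

\bibitem[Karger et al.(1998)]{karger}
D.~Karger, R.~Motwani, and M.~Sudan. Approximate graph coloring by semidefinite programming. \emph{J. ACM}, 45, 1998.

\bibitem[Lehec(2013)]{lehec}
J.~Lehec. Representation formula for the entropy and functional inequalities. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 49, 2013.

\bibitem[Liberty(2013)]{liberty}
E.~Liberty. Simple and deterministic matrix sketching. \emph{KDD}, 2013.

\bibitem[Makhzani and Frey(2014)]{makhzani}
A.~Makhzani and B.~Frey. $k$-sparse autoencoders. \emph{ICLR}, 2014.

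\bibitem[O'Neill et al.(2025)]{oneill}
C.~O'Neill, A.~Gumran, and D.~Klindt. Compute optimal inference and provable amortisation gap in sparse autoencoders. \emph{ICML}, 2025.

\bibitem[Pr\'ekopa(1973)]{prekopa}
A.~Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.

\bibitem[Shafran et al.(2026)]{shafran}
O.~Shafran, S.~Ronen, O.~Fahn, S.~Ravfogel, A.~Geiger, and M.~Geva. From directions to regions: decomposing activations in language models via local geometry. \emph{ICML}, 2026.

\bibitem[Warmuth and Kuzmin(2008)]{warmuth}
M.~Warmuth and D.~Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. \emph{JMLR}, 9, 2008.

\end{thebibliography}

\appendix

\section{Proofs in Section~\ref{sec:gap}}

\subsection{The upper bounds}\label{app:upper}

This proof uses the results of Section~\ref{sec:construct}, which are proved independently in Appendix~\ref{app:construct}.

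\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both losses are invariant under translating the data, so assume that $\EE x=0$. Since the support is bounded, we can add latents that are never active on it. Hence $\LS(d,K)$ is non-increasing in $d$.

Take any $G$ with $k$ regions and rank at most $r$. Its $j^\text{th}$ piece takes values in an affine subspace of dimension at most $r$, and hence in a linear subspace $V_j$ of dimension at most $q:=r+1$. Thus
\[
\EE\min_j\dist(x,V_j)^2\leq\EE\|x-G(x)\|^2.
\]
Let $R:=K-1$. Suppose that we have a random power tree with at most $\sqrt{d/K}$ leaves, labelled by subspaces of dimension at most $R$, such that for all $x$
\begin{equation}\label{eq:pointwise}
\EE\dist(x,U(x))^2\leq\min_j\dist(x,V_j)^2+\varepsilon\|x\|^2.
\end{equation}
Averaging over $x\sim\cD$, some realisation of the rank-$R$ spline $x\mapsto P_{U(x)}x$ has loss at most $\EE\|x-G(x)\|^2+\varepsilon\sigma^2$. By Theorem~\ref{thm:collar}, this spline is an $L^2(\cD)$ limit of SAEs with sparsity $K$ and width at most $d$. Taking the infimum over $G$ gives $\LS(d,K)\leq\LP(k,r)+\varepsilon\sigma^2$. It remains to supply the tree.

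(a) Use Theorem~\ref{thm:tree} with $T:=\lfloor\delta\log(d/K)/(86\log k)\rfloor$. There are at most $k^{43T/\delta}\leq\sqrt{d/K}$ leaves, and \eqref{eq:pointwise} holds with
\[
\varepsilon=e^{-\delta^2T/24}\leq e^{1/24}(d/K)^{-\delta^3/(2064\log k)}.
\]

(b) If $d/K\leq k^{20}$, the zero output already meets the bound. Otherwise let $N:=\lfloor\sqrt{d/K}/(2k)\rfloor$, so that $N\geq\sqrt{d/K}/k^3\geq(d/K)^{1/4}$. Use the depth-one tree of Lemma~\ref{lem:gauss} with $A_j=P_{V_j}$ and $U(x)=V_J$. It has $2kN\leq\sqrt{d/K}$ leaves. Since $\dist(x,V_j)^2=\|x\|^2-\|A_jx\|^2$, we get \eqref{eq:pointwise} with $\varepsilon=5\log k/\log N\leq20\log k/\log(d/K)$.
\end{proof}

\subsection{The lower bound}\label{app:lower}

Let $c_0>0$ be a small absolute constant, chosen at the end, and let $r$ be large. Set
\[
h:=\lfloor c_0r^{1/3}\rfloor,\quad t:=4h,\quad m:=8t,\quad n:=r+m,\quad k':=\left\lceil\frac{24n}m\right\rceil,\quad k:=100k',\quad\omega:=\frac1{36n}.
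\]
Then $km\leq2500n$ and $k\geq75r/h$, and for large $r$ we have $k\leq r$ and $n\leq2r$. Given subspaces $V_j\subseteq\RR^n$, write $Q_j:=I-P_{V_j}$. Let $\gamma$ be the standard Gaussian measure on $\RR^n$, and $\gamma_j$ the standard Gaussian measure on $V_j$, viewed as a measure on $\RR^n$.

We first choose the subspaces. Say that a subspace $E$ \textit{points to} $j$ if it contains a subspace of dimension $t/2$ on which $\|Q_ju\|\leq\omega\|u\|$.

\begin{lemma}\label{lem:design}
For large $r$, there exist $r$-dimensional subspaces $V_1,\dots,V_k\subseteq\RR^n$ such that:
\begin{enumerate}[i.]
\item $\sum_jQ_j\preceq\Lambda I$, where $\Lambda:=4\cdot52^2$.
\item Every subspace of dimension at most $t$ points to fewer than $k/100$ indices.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $V_j:=\ker\Gamma_j$, where the $\Gamma_j$ are independent $m\times n$ standard Gaussian matrices. For $a\geq b$, the singular values of an $a\times b$ standard Gaussian matrix all lie within $\sqrt b+s$ of $\sqrt a$, with probability at least $1-2e^{-s^2/2}$ \citep{davidson}. Take $s=\sqrt n/4$. With probability tending to $1$, every $\Gamma_j$ has its $m$ singular values in $[\sqrt n/2,2\sqrt n]$, and the $km\times n$ matrix obtained by stacking the $\Gamma_j$ has norm at most $52\sqrt n$. On this event $Q_j\preceq\frac4n\Gamma_j^T\Gamma_j$, and (i) follows.

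Suppose that this event holds but (ii) fails. Then there are a set of $k'$ indices $j$, an $n\times t$ matrix $Y$, and $t\times(t/2)$ matrices $Z_j$, all with orthonormal columns, such that $\|Q_jYZ_j\|\leq\omega$. Since $\Gamma_j=\Gamma_jQ_j$, we have $\|\Gamma_jYZ_j\|\leq2\omega\sqrt n$.

By the usual volume argument, the set of $a\times b$ matrices with orthonormal columns contains an $\omega$-net, in operator norm, of size at most $(3/\omega)^{ab}\leq\omega^{-2ab}$. Moving $Y$ and the $Z_j$ to net points $Y'$ and $Z_j'$ gives
\[
\|\Gamma_jY'Z_j'\|\leq6\omega\sqrt n=\sqrt\omega
\]
for each of the $k'$ indices. For fixed indices and net points, these matrices together have $k'mt/2$ independent standard Gaussian entries. Each entry lies in $[-\sqrt\omega,\sqrt\omega]$ with probability at most $\sqrt\omega$. By a union bound, the probability of this situation is at most
\[
2^k\,\omega^{-2nt-k't^2+k'mt/4}=2^k\,\omega^{-2nt+k'mt/8}\leq2^k\omega^{nt},
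\]
which tends to $0$.
\end{proof}

Fix these subspaces. Next we show that coarse convex partitions cannot distinguish them. We use the entropy form of the geometric Brascamp--Lieb inequality \citep{carlen,lehec}. It states that if orthogonal projections $Q_j$ and weights $c_j\geq0$ satisfy $\sum_jc_jQ_j=I$, then for every random vector $X$ and a standard Gaussian $Z$,
\begin{equation}\label{eq:BL}
\sum_jc_j\KL(Q_jX\,\|\,Q_jZ)\leq\KL(X\,\|\,Z).
\end{equation}
The same holds if $\sum_jc_jQ_j\preceq I$, since the difference is a non-negative combination of rank-one projections.

\begin{lemma}\label{lem:blind}
Partition $\RR^n$ into at most $M$ convex Borel cells. Let $\mathrm{TV}_j$ be the total variation distance between the distributions of the cell containing $x$ under $x\sim\gamma$ and under $x\sim\gamma_j$. Then
\[
\frac1k\sum_{j=1}^k\mathrm{TV}_j\leq\sqrt{\frac{2\Lambda\log M}k}.
\]
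\end{lemma}
\begin{proof}
Fix a cell $C$ with $\gamma(C)>0$, and let $X$ have law $\gamma$ conditioned on $C$. Relative to the standard Gaussian on $V_j^\perp$, the vector $Q_jX$ has density
\[
f(y):=\gamma_j(C-y)/\gamma(C),\qquad y\in V_j^\perp.
\]
Gaussian measures are log-concave \citep{prekopa}, and $C$ is convex, so $f(0)\geq\sqrt{f(y)f(-y)}\geq\min\{f(y),f(-y)\}$ for all $y$. Hence
\[
(1-f(0))_+\leq(1-f(y))_+ +(1-f(-y))_+.
\]
Average over a standard Gaussian $y$. Each term on the right becomes the total variation distance between $Q_jX$ and $Q_jZ$. Writing $H_{C,j}:=\KL(Q_jX\,\|\,Q_jZ)$, Pinsker's inequality gives
\[
(\gamma(C)-\gamma_j(C))_+\leq\gamma(C)\sqrt{2H_{C,j}}.
\]
Summing the left-hand side over the cells with $\gamma(C)>0$ gives $\mathrm{TV}_j$. By \eqref{eq:BL} and Lemma~\ref{lem:design}(i), $\sum_jH_{C,j}\leq\Lambda\log(1/\gamma(C))$. The result follows from Jensen's inequality and $\sum_C\gamma(C)\log(1/\gamma(C))\leq\log M$.
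\end{proof}

The third lemma says that the active atoms of an accurate SAE nearly span the whole subspace, and not merely the current input. Its proof begins with the sampling technique of \citet{clarkson}. Let $D(x)$ be the span of the atoms in $S(x)$, and let $\alpha:=1/100$.

\begin{lemma}\label{lem:span}
Let $x$ be standard Gaussian on an $r$-dimensional subspace $V$. Suppose that a TopK SAE with $200d<10^h$ satisfies $\PP(\|x-\hat x(x)\|>\tau)\leq\alpha$, where $\tau>0$. Then with probability at least $2/3$ there is a subspace $V'\subseteq V$, depending on $x$ and of dimension at least $r-h$, such that
\[
\dist(v,D(x))\leq C_1\tau K^2r\,\|v\|\quad\text{for all }v\in V',\qquad\text{where }C_1:=40\alpha^{-7}.
\]
\end{lemma}
\begin{proof}
\textit{Step 1: convex blocks with few relevant latents.} Sample each latent independently with probability $\alpha/K$. Let $\cA(x)$ be the set of latents that, at $x$, outrank every sampled latent. For fixed $x$, we have $S(x)\not\subseteq\cA(x)$ with probability at most $\alpha$, and $\EE|\cA(x)|\leq K/\alpha$. Call $x$ \textit{regular} if
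\[
S(x)\subseteq\cA(x),\qquad|\cA(x)|\leq K/\alpha^2,\qquad\text{and}\qquad\|x-\hat x(x)\|\leq\tau.
\]
By Markov's inequality and averaging, we can fix a sample for which $x$ is regular with probability at least $1-3\alpha$. Partition $V$ into \textit{blocks} according to the best-ranked sampled latent, using a single block if the sample is empty. There are at most $d$ blocks, and they are convex.

\textit{Step 2: a small move within a block.} Given $x$, draw $y$ from the Gaussian on $V$ conditioned on the block of $x$. Then $y$ is also standard Gaussian. Let $x_s:=(1-s)x+sy$, which lies in the same block. Given $y$, the point $x$ is a Gaussian conditioned on that block, and the map $x\mapsto x_s$ has Jacobian $(1-s)^r$. So for $0\leq s\leq1/2$,
\[
\KL\big((x_s,y)\,\|\,(x,y)\big)=-r\log(1-s)+\tfrac12\EE\big[\|x_s\|^2-\|x\|^2\big]\leq2rs,
\]
where the expectation is non-positive by convexity of $\|\cdot\|^2$. By Pinsker's inequality, for $s\leq s_*:=\alpha^2/r$ the laws of $(x_s,y)$ and $(x,y)$ are within total variation $\alpha$. In particular, $x_s$ is then regular with probability at least $1-4\alpha$.

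\textit{Step 3: the active set rarely changes.} Let $\cA^*:=\cA(x)\cup\cA(y)$. If the block's best sampled latent outranks a latent at both $x$ and $y$, then it does so at $x_s$. Hence $\cA(x_s)\subseteq\cA^*$ for all $s\in[0,1]$. If $x$ and $y$ are regular, then $\cA^*$ contains at most $2K^2/\alpha^4$ pairs of latents, and each pair changes order at most once along the segment.

Divide $[0,s_*]$ into $N:=2K^2/\alpha^5$ equal intervals. By averaging, there is a fixed interval $[s',s'']$ among these for which the following event has probability at most $\alpha$: both $x$ and $y$ are regular, and $\cA^*$ is ranked differently at $x':=x_{s'}$ and $x'':=x_{s''}$. Thus, with probability at least $1-6\alpha-\alpha-8\alpha=1-15\alpha$, all of $x,y,x',x''$ are regular and the two rankings agree.

On this event $S(x')=S(x'')$, as each consists of the $K$ best-ranked members of $\cA^*$. Hence $\hat x(x'')-\hat x(x')\in D(x')$, and so $\dist(x''-x',D(x'))\leq2\tau$. Now $x''-x'=(s_*/N)(y-x)$ and $y-x'=(1-s')(y-x)$, and therefore
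\[
\dist(y-x',D(x'))\leq b:=2\tau N/s_*=4\alpha^{-7}\tau K^2r.
\]
By Step 2, it follows that $\PP\big(\dist(y-x,D(x))\leq b\big)\geq1-16\alpha$.

\textit{Step 4: counting dimensions.} By Markov's inequality, with probability at least $1-32\alpha$ over $x$, the last event has conditional probability at least $1/2$. With probability at least $1-\alpha$, the block of $x$ has Gaussian measure at least $\alpha/d$. So with probability at least $1-33\alpha>2/3$ over $x$, the set
\[
\{y\in V:\dist(y-x,D(x))\leq b\}
\]
has Gaussian measure at least $1/(200d)$. Fix such an $x$, and consider $I-P_{D(x)}$ restricted to $V$. If this map had $h$ singular values above $10b$, then the set would confine each of $h$ orthonormal coordinates of $y$ to an interval of length $1/5$. Its measure would then be at most $10^{-h}<1/(200d)$, a contradiction. We may therefore let $V'$ be spanned by the right singular vectors with singular values at most $10b=C_1\tau K^2r$.
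\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider any TopK SAE with $K\leq r+h\leq2r$ and $d\leq e^h$. For large $r$ we have $200d<10^h$. Let $\tau:=\omega/(8C_1r^3)$, so that $C_1\tau K^2r\leq\omega/2$. Call $j$ \textit{good} if $\gamma_j(\|x-\hat x(x)\|>\tau)\leq\alpha$. We claim that at most half of the indices are good.

Let $j$ be good, and let $x\sim\gamma_j$ satisfy the conclusion of Lemma~\ref{lem:span}. For $v\in V'$ and $u:=P_{D(x)}v$, we have $\|u-v\|\leq\frac\omega2\|v\|$, and so $\|u\|\geq\|v\|/2$. Therefore $D':=P_{D(x)}V'$ is a subspace of $D(x)$ of dimension at least $r-h$, on which
\[
\|Q_ju\|\leq\|u-v\|\leq\omega\|u\|.
\]
In particular, $K\geq r-h\geq t$. Let $E(x)$ be the span of the atoms of the $t$ best-ranked latents. It has codimension at most $K-t$ in $D(x)$, and so
\[
\dim(E(x)\cap D')\geq(r-h)-(K-t)\geq t-2h=t/2.
\]
We conclude that $\gamma_j(E(x)\text{ points to }j)\geq2/3$ for every good $j$.

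On the other hand, the set of the $t$ best-ranked latents partitions $\RR^n$ into at most $d^t\leq e^{4h^2}$ convex cells, and $E(x)$ is constant on each. By Lemma~\ref{lem:blind} and Lemma~\ref{lem:design}(ii),
\[
\frac1k\sum_j\gamma_j(E(x)\text{ points to }j)\leq\frac1k\sum_j\gamma(E(x)\text{ points to }j)+\sqrt{\frac{8\Lambda h^2}k}\leq\frac1{100}+\sqrt{\frac{8\Lambda c_0^3}{75}}.
\]
Choose $c_0$ so that the right-hand side is at most $1/3$. The claim follows.

Under the mixture $\frac1k\sum_j\gamma_j$, the error therefore exceeds $\tau$ with probability at least $\alpha/2=1/200$. Let $\cD$ be this mixture conditioned on $\|x\|^2\leq1000r$; it does not depend on the SAE. By Markov's inequality, the conditioning removes mass at most $1/1000$. So under $\cD$ the error exceeds $\tau$ with probability at least $1/250$, and the loss is at least $\tau^2/250=\Omega(r^{-8})$. Finally, $0<\sigma^2\leq r$, and $\LP(k,r)=0$ because $\cD$ is supported on $\bigcup_jV_j$. Taking $c$ small enough completes the proof.
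\end{proof}

\section{Proofs in Section~\ref{sec:construct}}\label{app:construct}

\subsection{The collar construction}

\begin{proof}[Proof of Theorem~\ref{thm:collar}]
Let $G_1,\dots,G_M$ be the affine maps at the leaves. They are uniformly bounded on the support of $\cD$. So changing the assigned leaf on a set of small probability changes $G$ by a small amount in $L^2(\cD)$.

\textit{Step 1: flattening the tree.} Subtract $\zeta i$ from the score of the $i^\text{th}$ child of each node. For any fixed $x$ and all small $\zeta>0$, the path of $x$ is unchanged and every comparison along it has a strict winner. Fix $\zeta$ so that this holds with probability close to $1$.

Next, give the leaf whose path has scores $s_1,\dots,s_T$ the single affine score $\sum_{t=1}^T\xi^ts_t$. Let $x$ have strict winners along its path, and consider a leaf that first departs from this path at depth $t$. The score of the leaf of $x$ exceeds that of the other leaf by $\xi^t(g+O(\xi))$, for some $g>0$. Hence for small $\xi>0$, with probability close to $1$, the leaf of $x$ has the strictly largest score.

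Finally, add small constants to the leaf scores. The difference of two scores takes only countably many values with positive probability. So for almost every choice of constants, the scores are almost surely pairwise distinct. We may therefore assume that there are affine functions $\ell_1,\dots,\ell_M$, almost surely pairwise distinct, such that $G(x)=G_i(x)$ when $\ell_i(x)$ is the largest.

\textit{Step 2: ordered local coordinates.} Write $G_i(x)=G_i(0)+\sum_{a=1}^R\phi_{i,a}(x)u'_{i,a}$, with the $\phi_{i,a}$ linear. Set $\phi_{i,0}:=0$ and $u'_{i,0}:=-\sum_{a\geq1}u'_{i,a}$. Choose $b$ such that all $|\phi_{i,a}|<b$ on the support, and for $a=0,\dots,R$ let
\[
f_{i,a}:=\frac{\phi_{i,a}+(2(R-a)+1)b}{2bK},\qquad u_{i,a}:=2bKu'_{i,a}.
\]
Then for suitable vectors $m_i$, we have on the support
\begin{equation}\label{eq:coords}
G_i=m_i+\sum_{a=0}^Rf_{i,a}u_{i,a},\qquad\sum_{a=0}^Ru_{i,a}=0,\qquad1>f_{i,0}>f_{i,1}>\dots>f_{i,R}>0.
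\end{equation}

\textit{Step 3: the SAE.} Take parameters $\kappa,\iota,H>0$, and let $b_\text{dec}=0$. For each ordered pair $(i,j)\in\{1,\dots,M\}^2$, create a stack of $K$ latents, indexed by \textit{slots} $a=0,\dots,R$. Their pre-activations are
\begin{align*}
&H+\ell_i+\kappa f_{i,a}&&\text{if }j=i\text{ (the \textit{core} of cell $i$)},\\
&H+\tfrac23\ell_i+\tfrac13\ell_j+\kappa+\iota a&&\text{if }j\neq i\text{ (a \textit{collar} of cell $i$)}.
\end{align*}
In both cases the atom is $u_{i,a}/\kappa+m_i/(KH)$, which does not depend on $j$. The width is $KM^2$. If $M=1$, the output is $G_1+O(1/H)$ by \eqref{eq:coords}, so assume that $M\geq2$.

\textit{Step 4: the active set.} Fix $x$ in the support at which the scores are distinct. Let $\ell_i(x)$ be the largest and $\ell_j(x)$ the second largest. Among pairs $i'\neq j'$, the quantity $\frac23\ell_{i'}+\frac13\ell_{j'}$ is uniquely maximised at $(i,j)$. Also, for $i'\neq i$,
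\[
\ell_{i'}+\kappa f_{i',a}<\ell_j+\kappa<\tfrac23\ell_i+\tfrac13\ell_j+\kappa.
\]
So for all small $\iota$, depending on $x$, each of the $K$ latents in stack $(i,j)$ outranks every latent outside the stacks $(i,i)$ and $(i,j)$. The active set thus lies within these two stacks.

The pre-activations strictly decrease with $a$ in the core, and strictly increase with $a$ in the collar. So if $p$ core latents are active, they occupy slots $0,\dots,p-1$, and the $K-p$ active collar latents occupy slots $p,\dots,R$. Every slot is therefore active exactly once, and takes the larger of its two pre-activations. This is $H+y_a$, where
\[
y_a:=\max\left\{\ell_i+\kappa f_{i,a},\ \tfrac23\ell_i+\tfrac13\ell_j+\kappa+\iota a\right\}.
\]
Using $\sum_au_{i,a}=0$, we get
\[
\hat x(x)=m_i+\sum_{a=0}^R\frac{y_a-\ell_i}\kappa\,u_{i,a}+\frac{m_i}{KH}\sum_{a=0}^Ry_a.
\]

\textit{Step 5: limits.} For fixed $\kappa$ and $H$, the output is bounded on the support, uniformly over $\iota\leq1$ and over all possible active sets. So by dominated convergence we may let $\iota\to0$ in $L^2(\cD)$. Letting $H\to\infty$ next, we obtain the map
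\[
x\mapsto m_i+\sum_{a=0}^R\max\left\{f_{i,a}(x),\ 1-\frac{\ell_i(x)-\ell_j(x)}{3\kappa}\right\}u_{i,a}.
\]
Each maximum lies in $[0,1]$, so this map is bounded uniformly in $\kappa$. It equals $G_i(x)$ once $3\kappa\leq\ell_i(x)-\ell_j(x)$. By dominated convergence, it tends to $G$ in $L^2(\cD)$ as $\kappa\to0$.
\end{proof}

For large $H$, all pre-activations are positive on the support. The construction therefore also works if TopK is combined with a ReLU.

\subsection{Analysis of the shrink-and-cap algorithm}\label{app:tree}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Write $A_jx=a_je_j$, with $a_j\geq0$ and $\|e_j\|=1$. We may assume that $a_1=\max_ja_j>0$. Let $M_j:=\max_a|g_{j,a}^Te_j|$ and $M:=\max_jM_j$. Since $a_JM_J\geq a_1M_1$, we have $a_J/a_1\geq M_1/M$.

For a standard Gaussian $Z$ and $s\geq0$, let $\psi(s):=-\log\PP(|Z|>s)$. Gaussian tails are log-concave, so $\psi$ is convex, and $\psi(0)=0$. Hence $\psi(s)/s$ is non-decreasing, which gives
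\[
\frac{M_1}M\geq\frac XY,\qquad\text{where }X:=\psi(M_1)\text{ and }Y:=\psi(M).
\]
Since $\psi(|Z|)$ is a unit exponential variable, $X$ and $Y$ are the maxima of $N$ and $kN$ independent unit exponentials. Therefore
\[
\EE[Y-X]=\sum_{i=N+1}^{kN}\frac1i\leq\log k,\qquad\PP\left(Y<\tfrac12\log N\right)=(1-N^{-1/2})^{kN}\leq e^{-2\sqrt N}\leq\frac{\log k}{\log N}.
\]
As $1-(X/Y)^2\leq\min\{1,\,2(Y-X)/Y\}$, we conclude that
\[
\EE\left[1-\frac{a_J^2}{a_1^2}\right]\leq\frac{4\,\EE[Y-X]}{\log N}+\PP\left(Y<\tfrac12\log N\right)\leq\frac{5\log k}{\log N}.\qedhere
\]
\end{proof}

Call $B$ \textit{admissible} if $0\prec B\preceq I$ and $B$ has at most $R_0$ eigenvalues below $1$.

\begin{lemma}\label{lem:step}
If $B$ is admissible, then steps 2 and 3 of Algorithm~\ref{alg} satisfy:
\begin{enumerate}[i.]
\item $B^+$ is admissible.
\item $\det B^+\geq\beta^{-R_0}(1-\eta)^q\det B$.
\item $B^-=\beta B^++L$ and $0\preceq L\preceq(1-\beta)B^+$.
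\item $\tr((1-\beta)I-L)\leq(1-\beta)R$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $B^-=B^{1/2}(I-\eta\Pi_j)B^{1/2}$. So $(1-\eta)B\preceq B^-\preceq B$ and $\det B^-\geq(1-\eta)^q\det B$. The first of these gives $\nu(s)\leq R_0$ for $s\leq1-\eta$. Since $I-B^-$ has rank at most $R_0+q$, we also have $\nu(s)\leq R_0+q$ for $s\leq1$. Hence
\begin{equation}\label{eq:excess}
\int_0^1(\nu(s)-R_0)_+\,ds\leq\eta q.
\end{equation}
The integral in \eqref{eq:beta} is continuous in $\beta$ and vanishes at $\beta=1$. So $\beta$ is well defined, and if $\beta>1/2$ then \eqref{eq:beta} is an equality. Let $b_1,\dots,b_n$ be the eigenvalues of $B^-$.

(i) The matrix $B^+$ is positive definite, is at most $I$, and has $\nu(\beta)$ eigenvalues below $1$. If $\beta=1/2\leq1-\eta$, then $\nu(\beta)\leq R_0$. If $\beta>1/2$ and $\nu(\beta)>R_0$, then $\nu(s)>R_0$ also for $s$ slightly below $\beta$, contradicting the minimality of $\beta$.

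(ii) By \eqref{eq:beta},
\[
\log\frac{\det B^+}{\det B^-}=\sum_i\log\frac1{\max\{\beta,b_i\}}=\int_\beta^1\nu(s)\,\frac{ds}s\geq R_0\log\frac1\beta.
\]

(iii) These matrices have a common eigenbasis, and $b_i=\beta\min\{b_i/\beta,1\}+(b_i-\beta)_+$. Whenever the second term is positive, it is at most $1-\beta$, and the minimum equals $1$.

(iv) The trace is $\sum_i(1-\max\{\beta,b_i\})=\int_\beta^1\nu(s)\,ds$. Since $R_0+2\eta q=(1+\delta)q\leq R$, it suffices to show that
\[
\int_\beta^1(\nu(s)-R_0)\,ds\leq2\eta q(1-\beta).
\]
If $\beta=1/2$, this follows from \eqref{eq:excess}. Otherwise, equality in \eqref{eq:beta} lets us rewrite the left-hand side as $\int_\beta^1(\nu(s)-R_0)(1-\beta/s)\,ds$. As $0\leq1-\beta/s\leq1-\beta$, the bound again follows from \eqref{eq:excess}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Each internal node has $2kN\leq4k^{1+40/\delta}\leq k^{43/\delta}$ children. By Lemma~\ref{lem:step}(i), the matrix $B$ is admissible at every node. Step 4 increases $z-w$ by $(1-\beta)\tilde w$. By Lemma~\ref{lem:step}(iii) and (iv) and induction, every node therefore satisfies
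\begin{equation}\label{eq:invariant}
0<w\leq z\leq1,\qquad0\preceq F\preceq(z-w)I,\qquad\tr((z-w)I-F)\leq(z-w)R.
\end{equation}

\textit{Step 1: every leaf has $z=1$.} Let $\beta_1,\dots,\beta_T$ be the values of $\beta$ along the path to a leaf. Since $\det B$ starts at $1$ and ends at most $1$, Lemma~\ref{lem:step}(ii) gives $\prod_t\beta_t\geq(1-\eta)^{qT/R_0}$. Using $q/R_0\leq1-\delta/3$ and $\eta\leq1/4$,
\[
(1-\eta)^{q/R_0}\geq(1-\eta)e^{\eta\delta/3}\qquad\text{and}\qquad\lambda=(1-\eta)\left(1+\frac{\eta\delta}{8(1-\eta)}\right)\leq(1-\eta)e^{\eta\delta/6}.
\]
Hence $\prod_t(\beta_t/\lambda)\geq e^{\eta\delta T/6}=1/\varepsilon$. If $\tilde w=w+1-z$ at any point on the path, then $z$ becomes $1$ and stays there. Otherwise $\tilde w=w/\lambda$ throughout, and at the leaf $z\geq w=\varepsilon\prod_t(\beta_t/\lambda)\geq1$.

\textit{Step 2: the leaf subspaces exist.} At a leaf, \eqref{eq:invariant} with $z=1$, together with $\tr(I-B)\leq R_0\leq R$, gives
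\[
0\preceq F+wB\preceq I\qquad\text{and}\qquad\tr(I-F-wB)\leq R.
\]
The eigenvalues of $I-F-wB$ thus lie in the polytope $\{p\in[0,1]^n:\sum_ip_i\leq R\}$. Since $R$ is an integer, its vertices have entries in $\{0,1\}$. So $I-F-wB$ is a convex combination of orthogonal projections of rank at most $R$, as required. Averaging over the draw of $U$, we have $\EE\dist(x,U)^2=x^T(F+wB)x$.

\textit{Step 3: shrinking makes progress.} Fix $x$. Let $\opt:=\min_j\dist(x,V_j)^2$ and $\Delta(B):=x^TBx-\opt$. Condition on the path of $x$ up to some node; the Gaussian vectors at this node are independent of that path. Since $B\preceq I$,
\[
\max_j\|A_jx\|^2=x^TBx-\min_j\min_{v\in V_j}\|B^{1/2}(x-v)\|^2\geq\Delta(B).
\]
Suppose that $\Delta(B)>0$. Let $J$ be the label of the chosen child, and $\chi:=\|A_Jx\|^2/\max_j\|A_jx\|^2\in[0,1]$. Then $\Delta(B^-)\leq(1-\eta\chi)\Delta(B)$, and the right-hand side is positive. Lemma~\ref{lem:gauss} and the choice of $N$ give $\EE\chi\geq1-\delta/8$, and so
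\begin{equation}\label{eq:progress}
\EE\big[\Delta(B^-)_+\big]\leq\lambda\,\Delta(B)_+.
\end{equation}
This also holds if $\Delta(B)\leq0$, since $B^-\preceq B$.

\textit{Step 4: capping loses nothing.} We claim that
\begin{equation}\label{eq:cap}
\beta\,\Delta(B^+)_+ +x^TLx-(1-\beta)\opt\leq\Delta(B^-)_+.
\end{equation}
Both cases use Lemma~\ref{lem:step}(iii). If $\Delta(B^+)\geq0$, the left-hand side equals $\Delta(B^-)$. Otherwise it is at most $(1-\beta)\Delta(B^+)\leq0$.

\textit{Step 5: a supermartingale.} Along the path of $x$, consider
\[
\Phi:=w\,\Delta(B)_+ +x^TFx-(z-w)\opt.
\]
By \eqref{eq:cap}, moving to a child increases $\Phi$ by at most $\tilde w\,\Delta(B^-)_+-w\,\Delta(B)_+$. The number $\tilde w$ is the same for all children, and $\lambda\tilde w\leq w$. So by \eqref{eq:progress}, the increase has non-positive conditional expectation. At the root, $\Phi\leq\varepsilon\|x\|^2$. At the leaf, $z=1$ and so $\Phi\geq x^T(F+wB)x-\opt$. By Step 2, we conclude that
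\[
\EE\dist(x,U(x))^2-\opt\leq\varepsilon\|x\|^2.\qedhere
\]
\end{proof}

\end{document}
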